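# A Short Proof That the p-Centdian Problem on a Tree Is Solvable in $O(pn^6)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** The p-centdian problem asks for $p$ points on a network that minimize the sum of a weighted center objective and a weighted median objective. Tamir, Pérez-Brito, and Moreno-Pérez showed that on a tree with $n$ nodes and nonnegative node weights it can be solved in $O(pn^6)$ time. We give a short, self-contained proof. The candidate radii come from a pigeonhole argument at a vertex of a polyhedron. Each radius is then handled by a single recurrence, which becomes possible once a server is allowed to lie outside the subtree that it serves. We also recover their $O(n^p)$ bound for fixed $p$, using the same three linear-time subroutines as they do.

## 1. INTRODUCTION

When identical servers are placed on a network, the quality of service is usually measured by the total weighted distance from the customers to their nearest servers or by the largest such distance. These criteria define the p-median and the p-center problems, both of which are polynomially solvable on trees [9, 11]. Halpern [3] combined them into the centdian criterion. Tamir, Pérez-Brito, and Moreno-Pérez [12] gave the first polynomial algorithm for the p-centdian problem on a tree. Related results for ordered median objectives were later obtained by Kalcsics et al. [6] and Kalcsics [5].

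The proof in [12] has two stages. The first finds $O(n^3)$ candidates for the optimal value of the center objective. It follows each server along the path from a 1-center to a 1-median, inverts the center function on that path, and tracks the breakpoints of a composite function. The second solves a restricted median problem for each candidate. It uses a binary tree with added points, sorted distance lists with tie-breaking rules, and seven recurrences, and it takes its final time analysis from Tamir [11].

We keep the two stages and the candidate sets of [12], and replace the argument in each. The first stage becomes the remark that among $k+1$ tight constraints on $k$ servers, two concern the same server. In the second, we stop recording where a server lies relative to its customers. A server is then just a label on a subtree, and one recurrence on the original tree suffices. No sorting, subdivision, or reduction to binary trees is needed.

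The tools have precedents. Finite dominating sets are surveyed by Hooker et al. [4], and a linear program for a fixed partition appears, for another purpose, in Section 4 of [12]. Our recurrence is a Sankoff-type recursion for labeling a tree [10], with a counter for the deleted edges. Similar tables, with each center required to lie in its own part, are used by Makarychev and Makarychev [7] and by Eube et al. [1]. The saving of a factor $p$ in the time analysis is of the kind obtained in [11], and the pair-counting proof that we give for it is folklore.

We now define the model. Let $T=(V,E)$ be a tree with $n\ge 2$ nodes and positive edge lengths, and let $A(T)$ be the set of all points on its edges. Write $P(x,y)$ for the path between two points and $d(x,y)$ for its length. Each node $v$ has weights $u_v,w_v\ge 0$. For a finite nonempty set $X\subseteq A(T)$, put $d(v,X)=\min_{x\in X}d(v,x)$ and

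$$C(X)=\max_{v\in V}u_v\,d(v,X),\qquad M(X)=\sum_{v\in V}w_v\,d(v,X).$$

The *p-centdian problem* is to minimize $C(X)+M(X)$ subject to $|X|\le p$. Adding points never increases the objective, so this is equivalent to requiring $|X|=p$. Arithmetic operations and comparisons take unit time.

Sections 2 and 3 prove that the problem is solvable in $O(pn^6)$ time. They assume only elementary facts about polyhedra. Section 4 derives the bound $O(n^p)$ for fixed $p$, essentially as in [12]. Section 5 treats the discrete version, in which the servers must be nodes.

## 2. SOLVING THE p-CENTDIAN PROBLEM BY PARTITIONING

For $r\ge 0$, the *r-restricted p-median problem* is to compute

$$m(r)=\min\{M(X) : |X|\le p,\ C(X)\le r\}.$$

We put $m(r)=\infty$ if no set qualifies; otherwise the minimum exists by compactness. Let $g(r)=r+m(r)$. Every $X$ with $|X|\le p$ satisfies $g(C(X))\le C(X)+M(X)$, and a set attaining $m(r)$ satisfies $C(X)+M(X)\le g(r)$. It is therefore enough to find a minimizer $r$ of $g$ and a set attaining $m(r)$.

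A *plan* of *radius* $r$ is a partition of $V$ into $k\le p$ *blocks* $V_1,\dots,V_k$, each inducing a subtree, together with points $x_1,\dots,x_k\in A(T)$ such that $u_v\,d(v,x_j)\le r$ whenever $v\in V_j$. Its *cost* is

$$r+\sum_{j=1}^k\ \sum_{v\in V_j}w_v\,d(v,x_j).$$

The points need not be distinct, lie in their own subtrees, or be nearest to the nodes that they serve.

**Lemma 2.1.** *The least cost of a plan of radius $r$ is $g(r)$, where the least cost is $\infty$ if there is no such plan.*

*Proof.* The points of a plan form a set $X$ with $C(X)\le r$, and the plan costs at least $r+M(X)\ge g(r)$.

Conversely, let $\{x_1,\dots,x_k\}$ attain $m(r)$. Assign each node to its nearest point, breaking ties by smallest index. If $v$ is assigned to $x_j$ and $z$ is a node of $P(v,x_j)$, the triangle inequality gives

$$d(z,x_h)-d(z,x_j)\ \ge\ d(v,x_h)-d(v,x_j)\qquad\text{for all } h,$$

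so $z$ is also assigned to $x_j$. The path between two nodes lies in the union of their paths to $x_j$. Hence the nonempty classes induce subtrees, and they give a plan of cost $g(r)$. ∎

### 2.1. Finite Dominating Sets

Following [12], let $R$ be the set of nonnegative numbers in $R_1\cup R_2\cup R_3$, where

$$R_1=\{u_a\,d(a,b)\},\qquad R_2=\left\{\frac{d(a,b)}{1/u_a+1/u_b}\right\},\qquad R_3=\left\{\frac{d(a,c)-d(b,c)}{1/u_a-1/u_b} : c\in P(a,b)\right\}.$$

Here $a,b,c$ range over $V$, and expressions that involve division by zero are omitted. Also let

$$Y(r)=V\cup\{y\in A(T): u_v\,d(v,y)=r\text{ for some } v\in V \text{ with } u_v>0\}.$$

Clearly $|R|=O(n^3)$. Each node $v$ contributes at most one point per edge, so $|Y(r)|\le n^2$.

**Theorem 2.2.**

(a) *If $g(r)<\infty$, some cheapest plan of radius $r$ has all its points in $Y(r)$.*

(b) *For every minimizer $r^*$ of $g$ there are minimizers $r',r''\in R$ with $r'\le r^*\le r''$. In particular, $R$ contains the smallest and the largest minimizer.*

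*Proof.* Given a plan, keep its blocks and choose an edge $e_j$ containing each $x_j$. Let $x_j$ slide along $e_j$, with coordinate $t_j\in[0,\ell_j]$, where $\ell_j$ is the length of $e_j$. Then $d(v,x_j)$ is a constant plus or minus $t_j$, the sign depending on which side of $e_j$ contains $v$. The plans obtained in this way are the points $(r,t_1,\dots,t_k)$ of the polyhedron $Q$ defined by

$$0\le t_j\le \ell_j,\qquad u_v\,d(v,x_j)\le r\quad(v\in V_j),\qquad j=1,\dots,k.$$

The cost is an affine function on $Q$.

(a) Start from a cheapest plan of radius $r$, and hold $r$ fixed. The $t_j$ then range independently over closed intervals, so each can be moved to an end of its interval without raising the cost. At an end, either $x_j$ is a node or a constraint with $u_v>0$ is tight. Thus $x_j\in Y(r)$.

(b) Start from a cheapest plan of radius $r^*$. By Lemma 2.1 it is cheapest among all plans. The cheapest points of $Q$ form a face, which is bounded because $r$ lies between $0$ and the cost. All radii on this face minimize $g$, and the face has vertices with radii $r'\le r^*\le r''$. It remains to show that the radius $r$ of any vertex of $Q$ is in $R$. Since $0\in R_1$, assume $r>0$.

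At a vertex, $k+1$ linearly independent constraints are tight. There are only $k$ blocks, so two of these constraints belong to the same block $V_j$. By independence, they are not both bounds on $t_j$. If one is such a bound, then $x_j$ is a node and the other gives $r\in R_1$. Otherwise, there are nodes $a,b$ with

$$d(a,x_j)=r/u_a,\qquad d(b,x_j)=r/u_b.$$

If $a$ and $b$ are on opposite sides of $e_j$, adding these equations gives $r\in R_2$. If they are on the same side, independence forces $u_a\ne u_b$. Their paths to $x_j$ then merge at a node $c\in P(a,b)$, and subtracting the equations gives $r\in R_3$. ∎

Part (b) gives Theorem 2.1 of [12], which must be read as saying that *some* minimizer is in $R$. Other minimizers can lie outside $R$. For a single edge $ab$ of length 1, with $p=1$, $u_a=u_b=w_a=1$, and $w_b=0$, every $r\in[\frac12,1]$ is a minimizer.

## 3. SOLVING THE r-RESTRICTED PROBLEM

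Fix $r$ and write $Y=Y(r)$. For $v\in V$ and $y\in Y$, define the cost of giving $v$ the *label* $y$ by

$$f(v,y)=\begin{cases}w_v\,d(v,y)&\text{if } u_v\,d(v,y)\le r,\\ \infty&\text{otherwise.}\end{cases}$$

By Lemma 2.1 and Theorem 2.2(a), $m(r)$ is the least total cost of deleting at most $p-1$ edges of $T$ and giving all nodes of each component a common label. Any label may be used for any component.

### 3.1. A Single Recurrence

Let $S$ be a subtree with $|S|$ nodes and root $a$. For $y\in Y$ and $0\le q<\min\{|S|,p\}$, let $F_S(y,q)$ be the least cost of deleting exactly $q$ edges of $S$ and labeling its components so that $a$ has label $y$. Put $F_S^*(q)=\min_{y\in Y}F_S(y,q)$.

If $S$ is the single node $a$, then $F_S(y,0)=f(a,y)$. Otherwise, take any edge $ab$ of $S$ at the root. It splits $S$ into subtrees $A$ and $B$, rooted at $a$ and $b$. If the edge is kept, $b$ has the label of $a$. If it is deleted, the label of $b$ is unrestricted. There is no other interaction between $A$ and $B$, so

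$$F_S(y,q)=\min\Big\{\min_{i+j=q}\big[F_A(y,i)+F_B(y,j)\big],\ \min_{i+j=q-1}\big[F_A(y,i)+F_B^*(j)\big]\Big\}.\tag{1}$$

Here $i$ and $j$ range over the defined entries, and an empty minimum is $\infty$.

Root $T$ anywhere and apply (1) recursively, computing the table of each subtree once. Then $m(r)=\min_q F_T^*(q)$. Tracing back the minimizing choices gives a set that attains $m(r)$.

### 3.2. Complexity of the Algorithm

The distances between all pairs of nodes can be computed in $O(n^2)$ time. With these, we list $R$ in $O(n^3)$ time and $Y$ in $O(n^2)$ time; repeated entries are harmless. Each point of $Y$ is stored as an edge and a coordinate, so each value $f(v,y)$ takes constant time.

Evaluating $F_B^*$ and (1) at one split takes $O(|Y|\min\{|A|,p\}\min\{|B|,p\})$ time. We claim that

$$\sum_{\text{splits}}\min\{|A|,p\}\,\min\{|B|,p\}\ \le\ 2pn.\tag{2}$$

Arrange the nodes in a row by recursively listing $A$ and then $B$. The term of a split counts the pairs formed by one of the last $\min\{|A|,p\}$ nodes of $A$ and one of the first $\min\{|B|,p\}$ nodes of $B$. Such nodes are fewer than $2p$ positions apart, and the row contains at most $2pn$ pairs that are this close. No pair is counted twice, because two nodes are separated at only one split. This proves (2).

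Thus $m(r)$ is computed in $O(pn|Y|)=O(pn^3)$ time. By Theorem 2.2(b), it suffices to do this for the $O(n^3)$ values $r\in R$ and keep one that minimizes $r+m(r)$. We have proved the main result.

**Theorem 3.1.** *The p-centdian problem on a tree with $n$ nodes and nonnegative node weights can be solved in $O(pn^6)$ time.* ∎

## 4. AN ALGORITHM FOR FIXED p

For $p<6$, a better bound is given in [12]. We include a condensed form of that argument, for which we claim no novelty. It uses three published algorithms, none of which was needed above.

1. A weighted 1-center of a tree with nonnegative node weights can be found in linear time (Megiddo [8]).
2. A weighted 1-median of such a tree can be found in linear time (Goldman [2]).
3. For fixed $k$, suppose that a function on $\mathbb R^k$ is bounded below and is given as a sum of maxima of affine functions, $N$ affine functions in all. Then it can be minimized in $O(N)$ time. This is the dual of the multiple choice linear program solved by Zemel [13].

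**Theorem 4.1.** *For each fixed $p$, the p-centdian problem on a tree with $n$ nodes and nonnegative node weights can be solved in $O(n^p)$ time.*

*Proof.* There are $O(n^{p-1})$ partitions into at most $p$ subtrees. By Lemma 2.1, it suffices to find a cheapest plan for each in $O(n)$ time. Let $C_j$ and $M_j$ be the one-server objectives with all weights outside $V_j$ set to zero. We must minimize $\max_j C_j(x_j)+\sum_j M_j(x_j)$.

Find minimizers $x_j^C$ of $C_j$ and $x_j^M$ of $M_j$, and let $P_j$ be the path between them. For any point $x$, the nearest point $x'$ of $P_j$ lies on both $P(x,x_j^C)$ and $P(x,x_j^M)$. Each function $d(v,\cdot)$ is convex along paths, and hence so are $C_j$ and $M_j$. It follows that

$$C_j(x')\le\max\{C_j(x),C_j(x_j^C)\}=C_j(x),\tag{3}$$

and likewise $M_j(x')\le M_j(x)$. We may therefore take $x_j\in P_j$.

Let $t_j$ be the coordinate of $x_j$ on $P_j$. For $v\in V_j$ we have $d(v,x_j)=\beta_v+|t_j-\alpha_v|$, where $\alpha_v$ is the coordinate of the point of $P_j$ nearest to $v$ and $\beta_v$ is the distance to that point. One traversal per block finds these numbers. The objective is now a sum of $n+1$ maxima, with $4n$ affine functions in at most $p$ variables.

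Minimize this expression over all real $t_j$ by Zemel's algorithm. If some $t_j$ falls outside $P_j$, move it to the nearer end, which increases no $|t_j-\alpha_v|$. ∎

## 5. FINAL REMARKS

If all $u_v=1$, then $R_3$ is empty and the algorithm of Section 3 takes $O(pn^5)$ time. In the discrete problem, $C(X)$ always belongs to $R_1$, and Lemma 2.1 holds with all points restricted to $V$. Running (1) with $Y=V$ for each $r\in R_1$ solves that problem in $O(pn^4)$ time. Both bounds agree with [12].

The discrete bound $O(n^p)$ for fixed $p$, stated in [12] for $p<4$, also follows. If a function is convex along paths, one end of an edge containing its minimizer is a best node. Applied to $C+M$, this settles $p=1$.

For $p\ge2$, sort the weights $u_v$ once, and in Section 4 replace $x_j^C$ and $x_j^M$ by best nodes. Inequality (3) remains valid for nodes. The same convexity argument shows that, along the nodes of $P_j$ from $x_j^C$ to $x_j^M$, the values of $C_j$ are nondecreasing and those of $M_j$ are nonincreasing. These values take $O(n)$ time to compute: prefix sums give $M_j$, and $C_j$ is an upper envelope of lines whose slopes $\pm u_v$ are already sorted. Merge the lists of $C_j$-values and sweep $r$ upward, keeping on each $P_j$ the last node with $C_j\le r$. This finds a cheapest discrete plan for each partition in $O(n)$ time.

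The closing remarks of [12] also give an $O(pn^3)$ bound for paths. That bound rests on an algorithm specific to the line, and we have not reproved it.
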